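# The Limits of Value Aggregation for Offline Transfer $Q$-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy learning can borrow from related environments by anchoring the target $Q$-function to an average of source $Q$-functions. For a fixed number of sources, Luo, Gan and Cong (2026) obtain in this way a regret bound governed by the pooled sample size. We determine how far such a guarantee can extend. Suppose that the target optimal $Q$-function is exactly the average of $K$ source optimal $Q$-functions. Each source supplies $n$ trajectories, the target supplies $n_0\le n$, and all tasks are $\kappa$-Hölder in dimension $d$. For $\kappa\ge d/2$ and $K$ at most polynomial in $n$, the minimax regret is, up to constants,

$$
(Kn)^{-\frac{\kappa}{2\kappa+d}}+\epsilon_n\,(1+n_0\epsilon_n^2)^{-\frac{2\kappa+d}{4(\kappa+d)}},
\qquad
\epsilon_n=n^{-\frac{\kappa}{2\kappa+d}}(\log n)^{-\frac{\kappa+d}{2\kappa+d}} .
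$$

The second term is caused by the Bellman maximum and does not decrease with $K$. Target data reduce it at the rate associated with smoothness $\kappa+d/2$. We attain the bound by transferring, along with a reference function, a correction space learned from the source transitions.

## 1 Introduction

Sequential decision data are often spread over many hospitals, stores or markets, each with a moderate sample. Individual sites may differ considerably from a new site even when their average resembles it. A transfer method should be able to exploit this resemblance.

Direct Transfer Fitted $Q$-Iteration (DFQI), due to Luo, Gan and Cong (2026), is built for this purpose. Every task maximizes its own $Q$-estimate to form Bellman responses. An $\ell_1$ penalty then pulls the target toward the weighted source average. With $q$ sieve coefficients and a fixed number of sources, the statistical part of their regret bound is

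$$
q^{-\kappa/d}+\sqrt{q/n_{\rm all}}+\Delta_{s,h_\Delta}. \tag{1}
$$

Here $n_{\rm all}$ is the pooled sample size. The quantity $h_\Delta$ measures the distance to the source average along the fitted iterates, so source differences are allowed to cancel. When the last term vanishes, the best choice of $q$ gives $n_{\rm all}^{-\kappa/(2\kappa+d)}$.

This suggests that, under exact cancellation, more sources will keep improving the policy. We show that no method achieves the pooled rate in this generality, and we find the rate that replaces it.

The obstruction is that each source value function takes a maximum over actions that may be nearly tied. The resulting estimation bias need not average out across sources. However, this bias reaches the target only after passing through the source transition operators. Their singular values decay faster than the Hölder exponent alone suggests, so a small target sample can remove much of the bias.

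For example, let $\kappa=d$ and ignore logarithms. A target sample of size $n$ gives regret $n^{-1/3}$. Any polynomial number of sources of size $n$, without target data, also gives $n^{-1/3}$. Together they give $n^{-11/24}$ once $K\ge n^{3/8}$, and polynomially many further sources bring no improvement.

Section 2 discusses earlier work. Section 3 sets up the problem, Section 4 describes the procedure, and Section 5 states the bounds. Section 6 concludes, and Appendix A contains the proofs.

## 2 Literature Review

**Transfer learning for reinforcement learning.** The closest results are the upper bounds of Chen, Chen and Jing (2026) and Luo, Gan and Cong (2026). Both use task-specific Bellman responses. Other methods apply source data to a common continuation value (Lazaric and Restelli, 2011; Chai, Chen and Fan, 2025). These require similar one-step models, which similar optimal $Q$-functions do not imply. Guo (2026) proves that the pooled rate is minimax in a Gaussian sequence experiment where the tasks share one function. Our lower bound concerns tasks that agree only on average.

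**Nonsmooth functionals.** Our use of moment-matching priors and of unbiased estimates of approximating polynomials follows Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Han, Jiao and Mukherjee (2020). Whitehouse et al. (2025) smooth the maximum for inference on optimal values. Salgia and Chi (2024) show that a bias which averaging does not remove limits a class of federated $Q$-learning algorithms. The limit proved here applies to every procedure, even with all data held centrally.

**Nonparametric transfer.** Cai and Pu (2024) derive minimax rates for transfer regression. Zhou and Yang (2025) show that, under covariate shift with unbounded likelihood ratios, two samples together can give a faster rate than either alone. A similar effect arises here under full coverage, by a different mechanism. The singular value estimate behind it is classical (Birman and Solomyak, 1977). Our contribution is to show that this estimate determines the minimax transfer regret, although the operators are unknown.

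## 3 Methodology

### 3.1 Tasks and Data

Tasks $k=0,\ldots,K$ share the state space $\mathcal X=[0,1]^d$, the actions $\{1,\ldots,m\}$ with $m\ge2$, and a discount factor $\gamma\in(0,1)$. Task $0$ is the target. A task has mean reward $r$, transition density $\rho$ and initial density $\nu$. Write

$$
(Pg)(x,a)=\int g(x')\rho(x'\mid x,a)\,dx',\qquad \mathsf MQ=\max_aQ(\cdot,a),\qquad \mathcal TQ=r+\gamma P\mathsf MQ .
$$

The optimal functions satisfy $Q^*=\mathcal TQ^*$ and $V^*=\mathsf MQ^*$. The regret of a stationary policy $\pi$ started from $\nu$ obeys the performance difference identity

$$
v^*-v^\pi=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[V^*(X_t)-Q^*(X_t,A_t)]. \tag{2}
$$

We observe $n$ trajectories from each source and $n_0$ from the target, where $0\le n_0\le n$. They are independent, have fixed length $T$, and follow unknown stationary behavior policies.

Norms on state–action functions use Lebesgue measure times counting measure, and $\operatorname{dist}$ denotes $L_2$ distance. A bar denotes the average over the $K$ sources.

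### 3.2 Similarity to the Source Aggregate

Among collections of tasks satisfying Assumption 5.1 below, we consider three classes.

- $\mathfrak M$ consists of those with $Q^{*(0)}=\overline{Q^*}$.
- $\mathfrak M_{\rm hom}\subset\mathfrak M$ also requires all $K+1$ tasks to share one transition kernel.
- $\mathfrak M_{\rm it}\subset\mathfrak M$ requires $Q_\tau^{(0)}=\overline{Q_\tau}$ for every $\tau$, where $Q_\tau^{(k)}=(\mathcal T^{(k)})^\tau0$.

The last class is the noiseless counterpart of $h_\Delta=0$: the source differences cancel at every exact Bellman iterate. For each class, $\mathcal R(\cdot)$ denotes the infimum over all procedures of the worst-case expected target regret.

## 4 Spectral Transfer Fitted $Q$-Iteration

The procedure has four steps, which use separate data. Appendix A specifies each of them.

1. **Source values.** Run fitted $Q$-iteration on each source, replacing the plug-in maximum by a debiased estimate. Call the result $\widehat V^{(k)}$.
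2. **Reference.** Regress $R+\gamma\widehat V^{(k)}(X')$ on $(X,A)$ within each source, at a bandwidth suited to the pooled sample size. Average the fits to obtain $\widetilde Q$.
3. **Correction space.** Estimate the source kernels by $\widetilde P^{(k)}$. Let $\mathcal U_M$ be the span of the leading $M$ left singular functions of
$$\widetilde{\mathcal P}(g_1,\ldots,g_K)=K^{-1}\sum_k\widetilde P^{(k)}g_k .$$
4. **Target correction.** Run fitted $Q$-iteration on the target data, fitting corrections to $\widetilde Q$ from $\mathcal U_M$ plus a space of fixed dimension. Return the greedy policy.

The gain in smoothness comes from Step 3. As $P$ varies, functions $Pg$ with $\|g\|_\infty\le\epsilon$ fill a $\kappa$-Hölder ball with radius of order $\epsilon$. For any one $P$, they lie within $C\epsilon M^{-\kappa/d-1/2}$ of an $M$-dimensional space.

## 5 Theoretical Results

### 5.1 Regularity Conditions

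Let $\ell=\lceil\kappa\rceil-1$. The ball $\Lambda(\kappa,c)$ contains the functions whose derivatives of order at most $\ell$ are bounded by $c$ and whose derivatives of order $\ell$ are $(\kappa-\ell)$-Hölder with constant $c$.

**Assumption 5.1.** For a constant $c_0\ge2$, every task satisfies the following.

(i) **Smoothness.** Observed rewards lie in $[-1,1]$, and $r(\cdot,a),\ \rho(x'\mid\cdot,a)\in\Lambda(\kappa,c_0)$ for all $a,x'$.

(ii) **Coverage.** We have $c_0^{-1}\le\nu\le c_0$, and the behavior policy gives every action probability at least $(c_0m)^{-1}$.

As in the analysis of DFQI, no smoothness in the next state is required. Define

$$
\alpha=\frac{\kappa}{2\kappa+d},\qquad
\alpha_*=\frac{\kappa+d/2}{2(\kappa+d/2)+d},\qquad
\epsilon_n=n^{-\alpha}(\log n)^{\alpha-1},\qquad
\Gamma(\epsilon)=\epsilon(1+n_0\epsilon^2)^{-\alpha_*}.
$$

Constants depend only on $\kappa,d,m,\gamma,c_0,T$ and the exponent $\beta$ below. Throughout, $n$ exceeds such a constant.

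### 5.2 Lower Bound

**Theorem 5.1 (Regret under exact cancellation).** Let $L=\log(nK)\le n^{(1-2\alpha)/6}$. Then

$$
\min\{\mathcal R(\mathfrak M_{\rm hom}),\mathcal R(\mathfrak M_{\rm it})\}\ \gtrsim\ (Kn)^{-\alpha}+\Gamma(n^{-\alpha}L^{\alpha-1}).
$$

The hard instances have uniform initial laws, uniform behavior policies, and transition densities in $[1/2,3/2]$. Poor coverage and slow mixing therefore play no role. The second term depends on $K$ only through $\log(nK)$. Reducing it by a power of $n$ requires $K$ to be exponential in a power of $n$.

### 5.3 Upper Bound and Minimax Rate

The upper bound also allows a sparse correction. Let $\xi$ be a known vector of $q\ge2$ features with $\|\xi^\top u\|_2\le c_0\|u\|_2$ for all $u$. Suppose that, for some $\delta\in\mathbb R^q$ and known $s\in\{1,\ldots,q\}$ and $h_*\ge0$,

$$
\|Q^{*(0)}-\overline{Q^*}-\xi^\top\delta\|_2\le a_*,\qquad\|\delta\|_0\le s,\qquad\|\delta\|_1\le h_* . \tag{3}
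$$

Put $\bar\lambda=\sqrt{\log q/n_0}$ and $\Delta_{s,h_*}=\sqrt s\,\bar\lambda\wedge\sqrt{h_*\bar\lambda}\wedge h_*$. When $n_0=0$, read $\bar\lambda=\infty$ and $\Delta_{s,h_*}=h_*$.

**Theorem 5.2 (Regret of spectral transfer).** Suppose Assumption 5.1 and (3) hold. Let $K\le n^\beta$, where $\beta>0$ is arbitrary if $\kappa\ge d/2$ and $\beta<2\kappa/d$ otherwise. The procedure of Section 4, with sparse combinations of $\xi$ also allowed in Step 4, satisfies

$$
\mathbb E[v^*-v^{\widehat\pi}]\ \lesssim\
\underbrace{(Kn)^{-\alpha}}_{\text{pooled estimation}}
+\underbrace{\Gamma(\epsilon_n)}_{\text{source maximization}}
+\underbrace{\Delta_{s,h_*}+a_*}_{\text{task discrepancy}} .
$$

Taking $h_*=a_*=0$ and noting that $\log(nK)\asymp\log n$ gives the main result.

**Corollary 5.1 (Minimax rate).** For $K$ as in Theorem 5.2,

$$
\mathcal R(\mathfrak M)\asymp\mathcal R(\mathfrak M_{\rm hom})\asymp\mathcal R(\mathfrak M_{\rm it})\asymp(Kn)^{-\alpha}+\Gamma(\epsilon_n).
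$$

In this range, the pooled rate is attainable exactly when

$$
K\lesssim K^*:=(\log n)^{1+d/\kappa}(1+n_0\epsilon_n^2)^{\alpha_*/\alpha}.
$$

A target sample that is a negligible part of the pooled data can thus increase the number of useful sources polynomially. For $\kappa=d$, the two extremes are as follows.

| Target size | Useful sources $K^*$ | Minimax regret for $K\ge K^*$ |
|---|---|---|
| $n_0=0$ | $(\log n)^2$ | $n^{-1/3}(\log n)^{-2/3}$ |
| $n_0=n$ | $n^{3/8}(\log n)^{1/2}$ | $n^{-11/24}(\log n)^{-1/6}$ |

For fixed $K$, the pooled rate in (1) is optimal. Theorem 5.2 recovers it from a condition on the optimal $Q$-functions alone, without assuming that fitted iterates are bounded or differ sparsely.

For growing $K$, (1) cannot hold with the discrepancy evaluated at exact iterates. For instance, take $\kappa=d$ and $K=n_0=n$. The choice $q\asymp n^{2/3}$ meets the sample size condition of DFQI, and (1) would give $n^{-2/3}$. No procedure improves on $n^{-11/24}$ by more than a logarithmic factor. This is consistent with the theorems of Luo, Gan and Cong, which fix $K$ and define $h_\Delta$ through fitted iterates.

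## 6 Conclusion

When the target equals the source average at the level of $Q$-functions, pooling is effective up to $K^*$ sources. Beyond that point, the minimax regret is set by the source maximization bias and by how well target data can correct it. The correction has effective smoothness $\kappa+d/2$.

The results assume bounded rewards, equal source sizes, $n_0\le n$ and known smoothness. We do not claim that the term $\Delta_{s,h_*}$ is optimal or that the procedure is computationally efficient. The lower bound holds on $\mathfrak M_{\rm hom}$ and $\mathfrak M_{\rm it}$ separately. It is not asserted on their intersection, where the target model is itself the average of the source models.

## Appendix A. Proofs

### A.1 Proof of Theorem 5.1

All instances have uniform initial laws and behavior policies. Rewards take values $\pm1$ and are conditionally independent of the next state. Write $\mathbb 1=\mathbf 1\{a=1\}$.

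Fix a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^d$. Its rescaled copies are called bumps. On a regular grid of $p$ subcubes of a fixed cube, any sum of bumps with coefficients in $[-1,1]$ lies in $\Lambda(\kappa,Cp^{\kappa/d})$.

**Step 1: Two inequalities and the pooled term.** Suppose $Q^*(x,a)-\mathbb 1G(x)$ does not depend on $a$. The term $t=0$ of (2) gives

$$
v^*-v^\pi\ge\tfrac12\int(|G|-s_\pi G),\qquad s_\pi=2\pi(1\mid\cdot)-1\in[-1,1]. \tag{A.1}
$$

Next, let $\sigma$ be a uniform sign vector whose mutual information with the data is $\mathcal I$. Let $\widehat y$ be a statistic with $\|\widehat y\|_2\le y$. The Donsker–Varadhan inequality gives $t\,\mathbb E\langle\widehat y,\sigma\rangle\le\mathcal I+t^2y^2/2$ for all $t>0$. Hence

$$
\mathbb E\langle\widehat y,\sigma\rangle\le y\sqrt{2\mathcal I}. \tag{A.2}
$$

Take all tasks identical, with $\rho=1$ and $r=\mathbb 1\,cp^{-\kappa/d}\sum_j\sigma_j\psi_j$, using $p\asymp(Kn)^{1-2\alpha}$ bumps $\psi_j$. This collection belongs to both classes. For small $c$, we have $\mathcal I\le Cc^2Knp^{-2\kappa/d}\le p/8$. The statistics

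$$\widehat s_j=\int s_{\widehat\pi}\psi_j\Big/\int\psi_j\in[-1,1]$$

satisfy $\mathbb E\langle\widehat s,\sigma\rangle\le p/2$ by (A.2). By (A.1), the expected regret is at least a constant times $p^{-\kappa/d}\asymp(Kn)^{-\alpha}$.

Put $\epsilon=n^{-\alpha}L^{\alpha-1}$. If $K<L$, then $(Kn)^{-\alpha}\ge\epsilon\ge\Gamma(\epsilon)$ and the proof is complete. Assume from now on that $K\ge L$.

**Step 2: The source tasks.** Let $p$ and $M$ be the smallest powers of $2^d$ such that

$$
p\ge(n/L)^{1-2\alpha},\qquad M^{2\kappa/d+2}\ge1+n_0\epsilon^2 .
$$

Set $J=2\lceil10L\rceil$, $w=c_1p^{-\kappa/d}$ and $a_M=c_2M^{-\kappa/d}$, for small constants $c_1,c_2$. Since $n_0\epsilon^2\le p$, we have $M\le C\sqrt p$. The condition on $L$ gives $p\ge L^5$. Thus

$$
w/J\asymp c_1\epsilon,\qquad nw^2/p\le c_1^2L,\qquad p/(MJ^2)\gtrsim\sqrt L\to\infty. \tag{A.3}
$$

Choose disjoint open cubes $\mathcal C_1,\ldots,\mathcal C_4\subset\mathcal X$ of side $1/4$. Place $M$ bumps $\psi_j$ in $\mathcal C_1$ and $p$ bumps $\varphi_l$ in $\mathcal C_2$. Divide the subcubes of $\mathcal C_2$ into $2M$ equal blocks $E_i^\pm$, $i\le M$. For a Hadamard matrix $H$ of order $M$, define

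$$
u_j=\sum_iH_{ji}(\mathbf 1_{E_i^+}-\mathbf 1_{E_i^-}),\qquad Ug=a_M\sum_j\psi_j\int u_jg .
$$

Fix nonzero smooth functions $e_1,e_2\in\Lambda(\kappa,1/8)$ with integral zero, supported in $\mathcal C_3$ and $\mathcal C_4$ respectively. Put $e_i^\circ=e_i/\int e_i^2$. Scale $e_2$ down so that $\|e_1^\circ\|_\infty e_2\in\Lambda(\kappa,1/8)$. All sources have the kernel

$$
\rho(x'\mid x,a)=1+e_2(x)e_1^\circ(x')+\mathbb 1\,a_M\sum_j\psi_j(x)u_j(x').
$$

By Lemma 1 of Cai and Low (2011) and Bernstein's theorem on approximating $|t|$, there are symmetric probability laws $\mu_\pm$ on $[-1,1]$ with equal moments through order $J$ and

$$\int|t|\,d\mu_+-\int|t|\,d\mu_-\asymp1/J .$$

Draw $\sigma$ uniformly from $\{\pm1\}^M$. Given $\sigma$, draw $\theta_{kl}$ independently for $k\le\lfloor K/2\rfloor$ and $l\le p$, using the law $\mu_{\pm\sigma_i}$ when subcube $l$ belongs to $E_i^\pm$. Set

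$$
f_{2k-1}=-f_{2k}=w\sum_l\theta_{kl}\varphi_l,\qquad r^{(k)}=e_1+\mathbb 1f_k,
$$

with $f_K=0$ if $K$ is odd. In particular, $\bar f=0$.

**Step 3: The target tasks.** Let $V=e_1+te_2+g+c$, where $t,c$ are constants and $g$ is supported in $\mathcal C_1\cup\mathcal C_2$. Then

$$
PV=c+\textstyle\int g+e_2+\mathbb 1Ug,\qquad\int e_1^\circ V=1,\qquad\int e_2^\circ V=t. \tag{A.4}
$$

Put $G_k=f_k+\gamma U(f_k)_+$. Its two summands have disjoint supports, and $U(G_k)_+=U(f_k)_+$. By (A.4) and induction, for $\tau\ge2$,

$$
Q_\tau^{(k)}=e_1+\gamma e_2+\mathbb 1G_k+c_{k,\tau},
$$

where $c_{k,2}=\gamma\int(f_k)_+$ and $c_{k,\tau+1}=\gamma\{c_{k,\tau}+\int(G_k)_+\}$. Define

$$
\chi_1=\frac1K\sum_k\int(f_k)_+,\qquad\chi_2=\frac1K\sum_k\int\big(\gamma U(f_k)_+\big)_+-\int(\bar G)_+ .
$$

The function $\bar G$ is supported in $\mathcal C_1$. The averaged iterates are $\overline{Q_1}=e_1$ and $\overline{Q_\tau}=e_1+\gamma e_2+\mathbb 1\bar G+\bar c_\tau$ for $\tau\ge2$, with

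$$
\bar c_2=\gamma\chi_1,\qquad\bar c_{\tau+1}=\gamma\{\bar c_\tau+\textstyle\int(\bar G)_++\chi_1+\chi_2\}. \tag{A.5}
$$

For $\mathfrak M_{\rm hom}$, give the target the kernel $\rho$ and the reward

$$r^{(0)}=e_1+\mathbb 1\bar G+\gamma(\chi_1+\chi_2).$$

By (A.4) and the limit of (A.5), $\overline{Q^*}$ solves its Bellman equation.

For $\mathfrak M_{\rm it}$, take $r^{(0)}=e_1$ and

$$
\rho^{(0)}(x'\mid x,a)=\rho(x'\mid x,a)+\{\mathbb 1\bar G(x)/\gamma+\chi_1\}e_1^\circ(x')+(\chi_2/\gamma)e_2^\circ(x').
$$

Apply (A.4) with $t=0$ for $\tau=1$ and with $t=\gamma$ for $\tau\ge2$. This gives $\mathcal T^{(0)}\overline{Q_\tau}=\overline{Q_{\tau+1}}$, as required.

We have $\bar G\in\Lambda(\kappa,w)$ and $0\le\chi_1,\chi_2\le w$, where $w\to0$. Hence, for small $c_1,c_2$ and large $n$, all tasks satisfy Assumption 5.1. Their mean rewards lie in $[-1/2,1/2]$ and their transition densities lie in $[1/2,3/2]$.

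**Step 4: The size of the signal.** Let $z_{kj}=\int u_j(f_k)_+$, so that $\bar G=\gamma a_M\sum_j\bar z_j\psi_j$. For each paired source, the symmetry of $\mu_\pm$ gives

$$
\mathbb E[z_{kj}\mid\sigma]=a_0(H\sigma)_j,\qquad a_0\asymp\frac{w}{JM},\qquad\operatorname{Var}(z_{kj}\mid\sigma)\le\frac{w^2}{p}. \tag{A.6}
$$

The same statements hold for $\bar z_j$, with $a_0$ multiplied by $2\lfloor K/2\rfloor/K$.

Both $\|\bar G\|_2$ and $\chi_2$ are at most $K^{-1}\sum_k\|U(f_k)_+\|_2$. By (A.3) and (A.6),

$$
\mathbb E(\|\bar G\|_2^2+\chi_2^2)\le Ca_M^2(Ma_0^2+w^2/p)\le Cc_1^2\epsilon^2M^{-2\kappa/d-1}. \tag{A.7}
$$

Exactly half the subcubes use each prior, so $\mathbb E[\chi_1\mid\sigma]$ is constant. Consequently $\operatorname{Var}(\chi_1)\le w^2/(Kp)$.

**Step 5: The information in the data.** Condition on all source states and actions, whose law does not depend on $(\sigma,\theta)$. Consider the $N$ rewards observed under action 1 in subcube $l$ by source pair $k$. Their likelihood relative to uniform signs is $\prod_{i\le N}(1+w\theta_{kl}t_iR_i)$, with known $|t_i|\le1$.

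Expand this product in the orthonormal monomials of the $R_i$. The two mixtures over $\mu_\pm$ agree through degree $J$, so

$$\mathrm{TV}^2\le\sum_{j>J}\binom Njw^{2j}.$$

Every state has conditional density at most $3/2$ given the past. Therefore $\mathbb E\binom Nj\le(3nT/p)^j/j!$. If $3Tc_1^2\le1$, then (A.3) gives

$$\mathbb E\,\mathrm{TV}^2\le\sum_{j>20L}(eL/j)^j\le e^{-20L}.$$

These groups of rewards are independent given $\sigma$, and each depends on one coordinate of $\sigma$. Each carries information at most $\mathrm{TV}\log2$, and the remaining source rewards carry none. The total source information is therefore at most $Kpe^{-10L}\le1/n$.

The additional information in the target data is at most their expected Kullback–Leibler divergence from any fixed law. For that law, replace $(\bar G,\chi_1,\chi_2)$ by $(0,\mathbb E\chi_1,0)$ in Step 3. The chain rule and the bounds on $r$ and $\rho$ give, for either target,

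$$
\mathcal I\le\frac1n+Cn_0\{\mathbb E(\|\bar G\|_2^2+\chi_2^2)+\operatorname{Var}\chi_1\}\le\frac1n+Cc_1^2(M+L/K).
$$

Since $K\ge L$, a small $c_1$ ensures $\mathcal I\le M/32$.

**Step 6: From information to regret.** Define $\widehat s_j$ as in Step 1. Since $\|H^\top\widehat s\|_2\le M$, (A.2) gives $\mathbb E\langle\widehat s,H\sigma\rangle\le M^{3/2}/4$. Khintchine's inequality gives $\mathbb E\|H\sigma\|_1\ge M^{3/2}/\sqrt3$. By (A.6) and (A.3),

$$
\mathbb E\sum_j(|\bar z_j|-\widehat s_j\bar z_j)\ge ca_0M^{3/2}-\frac{2Mw}{\sqrt p}\gtrsim\frac{w\sqrt M}{J}.
$$

As $\int\psi_j\asymp1/M$, (A.1) bounds the expected regret below by a constant times

$$\frac{a_Mw}{J\sqrt M}\asymp\epsilon M^{-\kappa/d-1/2}\asymp\Gamma(\epsilon).\qquad\blacksquare$$

### A.2 Preliminaries for the Upper Bound

We use only the first transition of each trajectory. Source data are divided into batches of independent Poisson sizes, with total mean at most $n/2$ per source. Some source runs out of data with probability at most $Ke^{-cn}$. This has a negligible effect on expected regret, so we analyze untruncated batches.

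Let $\eta>0$ be a small constant and put $\mathfrak e_n=n^{\eta-\min(2\alpha,\kappa/d)}$. For small enough $\eta$,

$$
\mathfrak e_n\lesssim(Kn)^{-\alpha}+\Gamma(\epsilon_n). \tag{A.8}
$$

Indeed, $n_0\le n$ implies $\Gamma(\epsilon_n)\gtrsim n^{-\alpha-d/(4\kappa+4d)}/\log n$. If $\kappa\ge d/2$, the minimum equals $2\alpha$ and $d/(4\kappa+4d)\le1/6<\alpha$. If $\kappa<d/2$, the minimum equals $\kappa/d$, which exceeds $\alpha(1+\beta)$.

Let $B=2/(1-\gamma)$. Let $\mathcal H$ contain the functions $F$ with $|F|\le B-1$ and $F(\cdot,a)\in\Lambda(\kappa,c_0B)$. Whenever $|V|\le B$, the response $R+\gamma V(X')$ is bounded by $B-1$, and its regression function $r+\gamma PV$ belongs to $\mathcal H$.

**Cellwise regression.** Take a batch of mean size $N$ with such responses and regression function $F$. Let $h$ be dyadic with $Nh^d\ge\log^2N$. For each action and each dyadic cell of side $h$, fit a polynomial of degree $\ell$ by least squares.

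In a rescaled orthonormal basis, the expected Gram matrix divided by $Nh^d$ has spectrum in $[(c_0^2m)^{-1},c_0]$. Set the fit to zero if its empirical version has an eigenvalue outside $[(2c_0^2m)^{-1},2c_0]$. Call the result $\widehat F_h$.

By Bernstein's inequality, the probability that any cell is discarded is at most $Ch^{-d}e^{-cNh^d}$, which is smaller than every power of $1/N$. On a retained cell, the fit reproduces polynomials and combines $O(Nh^d)$ responses with weights $O(1/(Nh^d))$. Taylor's theorem and Hoeffding's inequality then give $|\widehat F_h|\le C$ and

$$
\begin{gathered}
|\mathbb E\widehat F_h-F|\le Ch^\kappa,\qquad\mathbb E(\widehat F_h-F)^2\le C\{h^{2\kappa}+(Nh^d)^{-1}\},\\
\mathbb P\Big(\|\widehat F_h-F\|_\infty>C\big\{h^\kappa+\sqrt{\log N/(Nh^d)}\big\}\Big)\le N^{-2}.
\end{gathered} \tag{A.9}
$$

The first two bounds hold pointwise. Fits on different cells are independent because the batch size is Poisson.

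### A.3 Debiased Source Values

The first lemma splits the error of an estimated maximum into a small bias and a noise term that integration suppresses.

**Lemma A.1 (Debiased maximum).** From a batch of large mean size $N$, one can construct $\widehat V=\Phi+\zeta+\omega$, with $|\widehat V|\le B$, such that:

(i) $\|\Phi-\mathsf MF\|_\infty\le C\epsilon_N$ and $(\mathbb E\|\omega\|_\infty^2)^{1/2}\le CN^{\eta-2\alpha}$.

(ii) $\mathbb E\zeta(x)=0$, $\mathbb E\zeta(x)^2\le CN^{\eta-2\alpha}$, and $\mathbb E(\int g\zeta)^2\le C\|g\|_\infty^2N^{\eta-1}$ for every fixed $g$.

(iii) $\Phi$ belongs to a known, uniformly bounded class $\mathcal G_N\supset\mathsf M\mathcal H$. Its sup-norm metric entropy at scale $t\le1$ is at most $C\{N^{1-2\alpha+\eta}\log(2/t)+t^{-d/\kappa}\}$.

*Proof.* **Step 1: Construction.** Put $L=\log N$ and $W=(L/N)^\alpha$. Choose $J=2^I\in(\eta_0L/2,\eta_0L]$, where $\eta_0\le1/4$ is fixed below. For $0\le i\le I$, let $J_i=2^{-i}J$, and let $h_i$ be the largest dyadic number with $h_i^\kappa\le2^{-i}W$.

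Compute a pilot $\check F$ at bandwidth $h_0$ from a sub-batch of mean $N/2$. By (A.9), the event $\mathcal E=\{\|\check F-F\|_\infty\le CW\}$ has probability at least $1-4N^{-2}$.

For each pair $(i,l)$ with $1\le l\le J_i$, take a separate sub-batch of mean $N/L$. There are $2J-1\le L/2$ such pairs. From these sub-batches form the $\mathbb R^m$-valued functions

$$
\widehat u_{0l}=\widehat F_{h_0}-\check F,\qquad\widehat u_{il}=\widehat F_{h_i}-\widehat F_{h_{i-1}}\quad(i\ge1).
$$

Condition on a pilot in $\mathcal E$. These functions are then independent, and their means $u_i$ do not depend on $l$. By (A.9), with $C_1$ independent of $\eta_0$,

$$
|u_i(x)|_1\le C_12^{-i}W,\qquad(\mathbb E|\widehat u_{il}(x)|_1^2)^{1/2}\le C_12^{id/(2\kappa)}W. \tag{A.10}
$$

Set $\lambda=e^2C_1W/J\asymp\epsilon_N$ and $\Psi(v)=\mathbb E\max_a(v_a+\lambda Z_a)$. Here the $Z_a$ are independent with density proportional to $(\sin(z/4)/z)^4$. This density has exponential type one, so Bernstein's inequality for entire functions bounds the $L_1$ norm of each of its derivatives by one. Hence $|\Psi(v)-\max_av_a|\le C\lambda$, and every partial derivative of $\Psi$ of order $j\ge1$ is bounded by $\lambda^{1-j}$.

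With $\nabla$ acting on the argument of $\Psi$, define

$$
\widetilde V(x)=\Bigg[\prod_{i=0}^I\Bigg\{\sum_{j=0}^{J_i}\frac1{j!}\prod_{l=1}^j\big(\widehat u_{il}(x)\cdot\nabla\big)\Bigg\}\Psi\Bigg](\check F(x)).
$$

Let $\widehat V$ be $\widetilde V$ clipped to $[-B,B]$.

**Step 2: Bias.** By independence, the conditional mean of $\widetilde V$ is

$$
\Phi=\Big[\prod_i\sum_{j\le J_i}\frac{(u_i\cdot\nabla)^j}{j!}\,\Psi\Big](\check F). \tag{A.11}
$$

Factor $i$ equals translation by $u_i$ minus the integral Taylor remainder operator of order $J_i+1$. All these operators commute. Since $|u_i|_1/\lambda\le J_i/e^2$, we have

$$(|u_i|_1/\lambda)^{J_i+1}/(J_i+1)!\le e^{-J_i}.$$

In the expanded product, a term with remainders indexed by a nonempty set $S$ is thus at most $\lambda\prod_{i\in S}e^{-J_i}$. The $J_i$ are distinct powers of two, so these terms sum to at most $\lambda$.

The remaining term is $\Psi(\check F+\sum_iu_i)$. Its argument telescopes to $\mathbb E\widehat F_{h_I}=F+O(W/J)$. Therefore $\|\Phi-\mathsf MF\|_\infty\le C\epsilon_N$.

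**Step 3: Variance.** Put $y_i=2^{id/(2\kappa)}J$. Independence, Minkowski's inequality and (A.10) give

$$
\big\{\mathbb E(\widetilde V-\Psi(\check F))^2\big\}^{1/2}\le\lambda\prod_i\sum_{j\le J_i}\frac{y_i^j}{j!}\le\lambda\prod_i\Big(\frac{ey_i}{J_i}\Big)^{J_i}\le\lambda e^{C_2J}.
$$

The last inequality uses $\sum_i2^{-i}(1+i)<\infty$, and $C_2$ depends only on $d/\kappa$. Choose $\eta_0\le\eta/(2C_2)$. Then $\mathbb E(\widetilde V-\mathsf MF)^2\le CN^\eta\epsilon_N^2$ pointwise.

On $\mathcal E$, define

$$\zeta=\widehat V-\mathbb E[\widehat V\mid\check F],\qquad\omega=\mathbb E[\widehat V-\widetilde V\mid\check F].$$

Off $\mathcal E$, define $\Phi=\mathsf MF$, $\zeta=0$ and $\omega=\widehat V-\mathsf MF$.

Since $|\mathsf MF|\le B-1$, we have $|\widehat V-\widetilde V|\le(\widetilde V-\mathsf MF)^2$. Together with the bound on $\mathbb P(\mathcal E^c)$, this completes (i). Given the pilot, $\zeta$ is centered and independent across cells of side $h_0$. Since $h_0^d\epsilon_N^2\le C/N$, (ii) follows.

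**Step 4: Entropy.** Let $\mathcal G_N$ consist of $\mathsf M\mathcal H$ and all functions of the form (A.11). In the latter, $\check F,u_0,\ldots,u_I$ range over piecewise polynomials of degree $\ell$ at scale $h_I$, subject to $|\check F|\le C$ and the first bound in (A.10). Step 2 shows that this class is uniformly bounded.

Each first derivative of (A.11) with respect to $(\check F,u_0,\ldots,u_I)$ is at most $e^{2J}\le N$. There are $O(Ih_I^{-d})\le N^{1-2\alpha}L^C$ bounded coefficients. Discretize them, and use the classical entropy bound $Ct^{-d/\kappa}$ for $\mathcal H$. This proves (iii). $\blacksquare$

**Lemma A.2 (Source values).** Each source yields an estimate with $|\widehat V^{(k)}|\le B$ and

$$\widehat V^{(k)}-V^{*(k)}=b_k+\zeta_k+\omega_k .$$

For a common $N\asymp n$, we have $b_k\in\mathcal G_N-\mathcal G_N$ and $\mathbb E\|b_k\|_\infty^2\le C\epsilon_n^2$. The terms $\zeta_k,\omega_k$ obey the bounds of Lemma A.1.

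*Proof.* Let $\Upsilon=\lceil\log n/(2\log(1/\gamma))\rceil$. For $\tau\le\Upsilon$, take a batch of mean $N_\tau=(1-\gamma)\gamma^{\Upsilon-\tau}n/6\gtrsim\sqrt n$. Start from $\widehat V_0=0$, and obtain $\widehat V_\tau$ by applying Lemma A.1 to the responses $R+\gamma\widehat V_{\tau-1}(X')$. Their conditional regression function $F_\tau=r+\gamma P\widehat V_{\tau-1}$ satisfies

$$
F_{\tau+1}-Q^*=\gamma P(\Phi_\tau-V^*+\zeta_\tau+\omega_\tau).
$$

The function $P\zeta_\tau$ is $(\kappa\wedge1)$-Hölder with constant $C\|\zeta_\tau\|_1$. Applying Lemma A.1(ii) on a grid of spacing $t$ gives

$$
\mathbb E\|P\zeta_\tau\|_\infty^2\le C\{t^{2(\kappa\wedge1)}N_\tau^{\eta-2\alpha}+t^{-d}N_\tau^{\eta-1}\}.
$$

For $t^{-d}=N_\tau^{(1-2\alpha)/2}$ and small $\eta$, this is at most $C\epsilon_{N_\tau}^2$.

Consequently $d_\tau=(\mathbb E\|F_\tau-Q^*\|_\infty^2)^{1/2}$ obeys

$$d_{\tau+1}\le\gamma d_\tau+C\epsilon_{N_\tau}\le\gamma d_\tau+C\gamma^{-\alpha(\Upsilon-\tau)}\epsilon_n .$$

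Summing the geometric series gives $d_\Upsilon\le C(\gamma^\Upsilon+\epsilon_n)\le C\epsilon_n$. Take $\widehat V^{(k)}=\widehat V_\Upsilon$ and $b_k=\Phi_\Upsilon-V^*$. $\blacksquare$

### A.4 The Reference and the Correction Space

The kernels need not be smooth in the next state, so we estimate them only on a class that captures the possible biases. Define

$$
\mathcal B=\{tg:\ t\in[0,1],\ g\in\mathcal G_N-\mathcal G_N,\ \|tg\|_\infty\le\epsilon_n\},\qquad\|P\|_{\mathcal B}=\sup_{f\in\mathcal B}\|Pf\|_2 .
$$

This class obeys the entropy bound of Lemma A.1(iii), with a larger constant.

**Lemma A.3 (Kernel estimation).** A batch of mean $n/6$ yields a kernel $\widetilde P$ satisfying the smoothness condition of Assumption 5.1 and $\mathbb E\|\widetilde P-P\|_{\mathcal B}\le C\mathfrak e_n$.

*Proof.* Let $\widehat Pf$ be the cellwise fit to the responses $f(X_i')$, with $h^d\asymp n^{2\alpha-1}$. Discarded cells contribute negligibly, so condition on a design with none. The fitting map $\mathsf L$ from responses to $L_2$ is linear, with norm at most $Cn^{-1/2}$ and rank at most $Cn^{1-2\alpha}$.

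For $f\in\mathcal B$, we have $Pf(\cdot,a)\in\Lambda(\kappa,c_0\epsilon_n)$. The bias of $\widehat Pf$ is therefore at most $C\epsilon_nn^{-\alpha}$.

The stochastic error has norm $\sup_v\langle\mathsf L^*v,e(f)\rangle$. Here $e_i(f)=f(X_i')-Pf(X_i,A_i)$, and $v$ ranges over the unit ball of the range of $\mathsf L$. By Hoeffding's inequality, this process in $(f,v)$ has sub-Gaussian increments for the metric

$$Cn^{-1/2}(\|f-f'\|_\infty+\epsilon_n\|v-v'\|_2).$$

Replacing $\mathcal B$ by a net at scale $t_0=n^{-\kappa/d}$ changes the supremum by at most $Ct_0$. Dudley's inequality then bounds its expectation by

$$
Ct_0+\frac C{\sqrt n}\Big\{\epsilon_n\sqrt{n^{1-2\alpha+\eta}\log n}+\int_0^{C\epsilon_n}(t\vee t_0)^{-d/(2\kappa)}dt\Big\}.
$$

The integral is at most $C(t_0^{1-d/(2\kappa)}+\epsilon_n^{1-d/(2\kappa)})\log n$. After division by $\sqrt n$, these two terms are $n^{-\kappa/d}$ and $n^{-2\alpha}$ up to logarithms. Hence $\mathbb E\|\widehat P-P\|_{\mathcal B}\le C\mathfrak e_n$.

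Since $\mathcal B$ and Hölder balls are totally bounded, the admissible kernels have a finite $1/n$-net in $\|\cdot\|_{\mathcal B}$. Let $\widetilde P$ be the member closest to $\widehat P$. Then $\|\widetilde P-P\|_{\mathcal B}\le2\|\widehat P-P\|_{\mathcal B}+1/n$. $\blacksquare$

**Lemma A.4 (Reference and correction space).** The source data yield $\widetilde Q$, with $|\widetilde Q|\le C$, and spaces $\mathcal U_M$ of dimension at most $M$ such that, for every integer $M\ge0$,

$$
\mathbb E\operatorname{dist}(\overline{Q^*}-\widetilde Q,\mathcal U_M)\le C\{(Kn)^{-\alpha}+\mathfrak e_n+\epsilon_n(M+1)^{-\kappa/d-1/2}\}.
$$

*Proof.* In each source, regress $R+\gamma\widehat V^{(k)}(X')$ cellwise on a fresh batch of mean $n/6$. Use the smallest dyadic $h$ with $h^d\ge\max\{(Kn)^{2\alpha-1},6\log^2n/n\}$. Let $\widetilde Q$ be the average of the fits. By (A.9) and independence across sources, its expected $L_2$ distance from

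$$\overline{Q^*}+\frac\gamma K\sum_kP^{(k)}(b_k+\zeta_k+\omega_k)$$

is at most $C\{h^\kappa+(Knh^d)^{-1/2}\}\le C\{(Kn)^{-\alpha}+\mathfrak e_n\}$.

The $\zeta_k$ are independent and centered, so they contribute at most $C(n^{\eta-1}/K)^{1/2}\le C(Kn)^{-\alpha}$. The $\omega_k$ contribute at most $C\mathfrak e_n$.

Compute $\widetilde P^{(k)}$ from a last batch, independent of $b_k$. By the definition of $\mathcal B$,

$$\|(\widetilde P^{(k)}-P^{(k)})b_k\|_2\le\|\widetilde P^{(k)}-P^{(k)}\|_{\mathcal B}\,(1+\|b_k\|_\infty/\epsilon_n).$$

The right side has expectation at most $C\mathfrak e_n$. Writing $b=(b_1,\ldots,b_K)$, we obtain

$$
\mathbb E\|\widetilde Q-\overline{Q^*}-\gamma\widetilde{\mathcal P}b\|_2\le C\{(Kn)^{-\alpha}+\mathfrak e_n\}. \tag{A.12}
$$

Give the domain of $\widetilde{\mathcal P}$ the Hilbert norm $\|g\|^2=K^{-1}\sum_k\|g_k\|_2^2$. For large $M$, let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree $\ell$ on a dyadic grid, with rank in $[cM,M/2]$. Then

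$$
\|(\mathrm{Id}-\Pi)\widetilde{\mathcal P}\|_{\rm HS}^2=\frac1K\sum_k\int\|(\mathrm{Id}-\Pi)\widetilde\rho^{(k)}(x'\mid\cdot)\|_2^2\,dx'\le CM^{-2\kappa/d}.
$$

The singular values of $\widetilde{\mathcal P}$ therefore satisfy $\sum_{j>M/2}s_j^2\le CM^{-2\kappa/d}$. By monotonicity,

$$s_{M+1}\le C(M+1)^{-\kappa/d-1/2}.$$

This also holds for bounded $M$, because $s_1\le C$. Finally, $\operatorname{dist}(\widetilde{\mathcal P}b,\mathcal U_M)\le s_{M+1}\|b\|$ and $\mathbb E\|b\|\le C\epsilon_n$. Combining these bounds with (A.12) proves the lemma. $\blacksquare$

### A.5 The Target Correction

We use two published results on square-loss prediction from $N$ independent, identically distributed observations with bounded responses.

- For any linear space of dimension $D$, some predictor has expected excess risk at most $CD/(N+1)$ over the best member of the space (Forster and Warmuth, 2002).
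- For any $S$ bounded predictors, mirror averaging has expected excess risk at most $C\log S/(N+1)$ over the best of them (Juditsky, Rigollet and Tsybakov, 2008).

Let $\mathcal V_1,\ldots,\mathcal V_S$ have dimension at most $D$, where $D\ge1$. Apply the first result to each space on half the data, clip the predictors, and aggregate them on the other half. Under Assumption 5.1(ii), the resulting estimate of the regression function $g$ satisfies

$$
\mathbb E\|\widehat g-g\|_2\le C_3\Big\{\min_j\operatorname{dist}(g,\mathcal V_j)+\sqrt{\frac{D+\log S}{N+1}}\Big\}. \tag{A.13}
$$

For $N\le1$, the zero estimate satisfies this bound.

The next lemma requires the spaces to approximate only the optimal function. They need not be closed under Bellman updates.

**Lemma A.5 (Target iteration).** Fix $\widetilde Q$ with $|\widetilde Q|\le C$ and spaces as above. Put $d_*=\min_j\operatorname{dist}(Q^{*(0)}-\widetilde Q,\mathcal V_j)$. From $n_0\ge1$ target trajectories, one can construct $\widehat Q$ with

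$$\mathbb E\|\widehat Q-Q^{*(0)}\|_2\le C\big\{d_*+\sqrt{(D+\log S)/n_0}\big\}.$$

*Proof.* Omit the task index. Since $Pg(\cdot,a)\in\Lambda(\kappa,c_0\|g\|_1)$, every constant $\iota>0$ admits a piecewise polynomial space $\mathcal V_0$ of fixed dimension with $\operatorname{dist}(Pg,\mathcal V_0)\le\iota\|g\|_1$. Choose $\iota$ so that $\gamma+c_0C_3\iota\le\gamma_1:=(1+\gamma)/2$.

Take $\Upsilon\ge1$ with $\gamma_1^\Upsilon\le1/n_0$, and batches of sizes $N_\tau=\lfloor(1-\gamma_1)\gamma_1^{\Upsilon-\tau}n_0\rfloor$. Start from $\widehat Q_0=0$. At iteration $\tau$, apply (A.13) with the spaces $\mathcal V_j+\mathcal V_0$ to the responses

$$R+\gamma\mathsf M\widehat Q_{\tau-1}(X')-\widetilde Q(X,A).$$

Add $\widetilde Q$ and clip at $\pm(1-\gamma)^{-1}$ to obtain $\widehat Q_\tau$. The regression function at this iteration is

$$
(Q^*-\widetilde Q)+\gamma P(\mathsf M\widehat Q_{\tau-1}-V^*).
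$$

Its distance to the best of these spaces is at most $d_*+\iota\|\mathsf M\widehat Q_{\tau-1}-V^*\|_1$.

Put $x_\tau=\mathbb E\|\widehat Q_\tau-\mathcal T\widehat Q_{\tau-1}\|_2$ and $y_\tau=\mathbb E\|\mathcal T\widehat Q_{\tau-1}-Q^*\|_\infty$, with $x_0=0$ and $y_0=\|Q^*\|_\infty$. Pointwise,

$$|\mathsf M\widehat Q_\tau-V^*|\le\|\mathcal T\widehat Q_{\tau-1}-Q^*\|_\infty+\mathsf M|\widehat Q_\tau-\mathcal T\widehat Q_{\tau-1}|.$$

Using $\rho\le c_0$ and (A.13), we obtain

$$
y_{\tau+1}\le\gamma(y_\tau+c_0x_\tau),\qquad x_{\tau+1}\le C_3\iota(y_\tau+x_\tau)+Ca_{\tau+1},
$$

where $a_\tau=d_*+\sqrt{(D+\log S)/(N_\tau+1)}$. Hence $z_\tau=y_\tau+c_0x_\tau$ satisfies $z_{\tau+1}\le\gamma_1z_\tau+Ca_{\tau+1}$.

The claim follows for $\widehat Q=\widehat Q_\Upsilon$, because $\sum_\tau\gamma_1^{\Upsilon-\tau}(N_\tau+1)^{-1/2}\le Cn_0^{-1/2}$ and $\mathbb E\|\widehat Q_\Upsilon-Q^*\|_2\le Cz_\Upsilon$. $\blacksquare$

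### A.6 Proof of Theorem 5.2

Take $M=\lfloor(n_0\epsilon_n^2)^{d/(2\kappa+2d)}\rfloor$. Then

$$
\epsilon_n(M+1)^{-\kappa/d-1/2}+\sqrt{M/n_0}\le C\,\Gamma(\epsilon_n),
$$

where the square root is read as zero when $M=0$.

Set $s'=0$ if $h_*\le\bar\lambda$, and $s'=\min\{s,\lceil h_*/\bar\lambda\rceil\}$ otherwise. Keeping the $s'$ largest coordinates of $\delta$ incurs Euclidean error at most $h_*/\sqrt{s'+1}$, and no error when $s'=s$. In every case, this error plus $\sqrt{s'}\,\bar\lambda$ is at most $C\Delta_{s,h_*}$, with the latter term read as zero when $s'=0$.

If $M=s'=0$, let $\widehat Q=\widetilde Q$. Otherwise, condition on the source data and apply Lemma A.5 to the spaces spanned by $\mathcal U_M$ and $s'$ coordinates of $\xi$. There are at most $q^{s'}$ such spaces, each of dimension at most $M+s'$. In both cases, Lemma A.4, (3) and (A.8) give

$$
\mathbb E\|\widehat Q-Q^{*(0)}\|_2\lesssim(Kn)^{-\alpha}+\Gamma(\epsilon_n)+\Delta_{s,h_*}+a_* .
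$$

For the greedy policy, the action gap in (2) is at most $2\mathsf M|\widehat Q-Q^{*(0)}|(X_t)$. Every $X_t$ has density at most $c_0$. Therefore

$$
v^*-v^{\widehat\pi}\le\frac{2c_0}{1-\gamma}\|\widehat Q-Q^{*(0)}\|_2,
$$

and taking expectations proves the theorem. $\blacksquare$
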